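# A short deterministic proof of the Baveja–Srinivasan bounds for routing and column-restricted packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baveja and Srinivasan bounded the gap between the fractional and integral optima of column-restricted packing and routing problems in terms of the largest column sum, assuming that no demand exceeds any capacity. We derive both parts of their theorem from one elementary rounding lemma. The proof is self-contained and deterministic. It rounds the whole instance once, with no geometric grouping of demands and no sharing of capacity among groups.

*Keywords:* Approximation algorithms; Packing; Integer programming; Routing; Deterministic rounding

## 1. Introduction

Write $[n]=\{1,\ldots,n\}$, and read inequalities between vectors coordinatewise. A packing integer program has non-negative data $A,b,w$ and asks for an integer vector $x$ that maximizes $w^{\mathrm T}x$ under the constraints $Ax\le b$ and $0\le x_j\le d_j$, where the $d_j$ are integers. It is *column-restricted* (a CPIP) if the nonzero entries of each column share one value, the column's *demand* [6]. The case of a single row is the knapsack problem.

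In a *low-congestion routing problem* (LCRP) [2,3], the variables are binary and the columns are divided into *blocks*. The columns of a block have the same demand and the same weight, and at most one of them may be chosen. The motivating example is unsplittable flow: rows are edges with capacities $b_f$, blocks are connection requests, and the columns of a block are the candidate paths for that request.

We adopt the conventions of [2] throughout:

(a) the largest entry of $A$ is $1$;

(b) $t=\max_j\sum_f A_{f,j}$ is the largest column sum, so $t\ge1$;

(c) $B=\min_f b_f$ is at least $1$.

Let $y^*$ be the optimum of the linear programming (LP) relaxation. The main theorem of Baveja and Srinivasan [2, Theorem 3.1] says that, for absolute constants $K_2,K_3>0$, one can efficiently find a feasible LCRP solution of value at least

(i) $K_2\,y^*/t^{1/\lfloor B\rfloor}$;

(ii) $y^*(1-\varepsilon)(1-1/(2\mathrm e))/\mathrm e$, if $0<\varepsilon\le1/2$ and $B\ge(K_3/\varepsilon^4)\ln(t/\varepsilon)$.

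Their proof refines the grouping method of Kolliopoulos and Stein [6]. It sorts the demands into geometric classes, gives every class a share of every capacity, and rounds the classes separately. The rounding of a class rests on two results imported from [3]: an estimate of the objective conditioned on all constraints holding, and a constructive version of that estimate.

Later work gives simpler proofs of related bounds. Chekuri, Mydlarz and Shepherd [4] reduce CPIPs to unit demands at a constant loss. Bansal, Korula, Nagarajan and Srinivasan [1] treat general packing programs by random sampling followed by deletions, the *alteration* method also used in [9]. These approaches give bounds in terms of the number of nonzeros in a column, which can be far larger than $t$.

The work closest to ours is that of Chekuri, Quanrud and Torres [5]. They consider general packing programs with binary variables and no blocks, with rows scaled to a common capacity $B$. Their randomized algorithms achieve the ratio $\Omega((1+t/B)^{-1/(B-1)})$ for $B\ge2$, and $1-\varepsilon$ for $B=\Omega(\varepsilon^{-2}\ln(t/\varepsilon))$. This does not give (i): the exponent is weaker at integer $B$, and they show that for $B=1$ general packing programs are as hard as independent set even when $t\le2$.

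Our proof has two steps. Lemma 3.1 rounds a fractional solution so that each capacity is exceeded by less than one unit. We apply it to the matrix with entries $\min\{1,2A_{f,j}\}$ and the capacities $\lfloor b_f\rfloor$. The output then splits into two feasible solutions, which proves (i). Applied instead to $A$ and the capacities $b_f-1$, the lemma proves (ii), with value $(1-\varepsilon)y^*$ and with $\varepsilon^2$ in place of $\varepsilon^4$.

Several ingredients are borrowed. The idea of testing a column only against the entries of a row that are no larger than its own, so that its risk of deletion is proportional to its entry, is from [5]. Lemma 3.1 is a deterministic variant of that argument, and our stronger form of (ii) matches the randomized bound of [5] for programs without blocks. The function used in the lemma is a pessimistic estimator in the sense of Raghavan [8]; alteration was derandomized earlier in [9]. Separating large from small demands, and raising the large ones to $1$, are standard steps [2,6]. So is allowing an overflow of one maximum demand; see [7] for a recent example. Our contribution is the short route from these ideas to the full theorem, through the truncated matrix above and an estimator that is normalized by its own starting value.

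## 2. Preliminaries

### 2.1. One setting for LCRPs and CPIPs

Let $A$ have $m$ rows and $n$ columns, and let the blocks $J_1,\ldots,J_k$ partition $[n]$. Column $j$ has weight $w_j\ge0$. Put

$$Q=\Big\{x\in\mathbb R^n:\ x\ge0,\ \sum_{j\in J_u}x_j\le1\text{ for all }u\in[k]\Big\}.$$

A *selection* (a path-selection in [2]) is an integral point $z$ of $Q$. It is *feasible* if $Az\le b$, and its *value* is $w^{\mathrm T}z$. We start from an optimal LP solution $x^*$, so that $x^*\in Q$, $Ax^*\le b$ and $w^{\mathrm T}x^*=y^*$. Input data are rational, and "efficiently" means in deterministic polynomial time.

CPIPs reduce to this setting. Let $x^*$ be an optimal LP solution of a CPIP. Its integer part $\lfloor x^*\rfloor$ is feasible. Its fractional part is an LP solution of the LCRP whose blocks are the single columns with $d_j\ge1$, and every feasible selection of that LCRP is feasible for the CPIP. Suppose we find such a selection with at least $1/\alpha$ times the value of the fractional part. Then the better of this selection and $\lfloor x^*\rfloor$ has value at least $y^*/(\alpha+1)$.

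### 2.2. Two tools for the rounding

Call a function on $Q$ *block-affine* if it is affine in the variables of any one block when all other variables are fixed.

**Lemma 2.1.** *Given a block-affine function $F$ and a point $p\in Q$, we can find a selection $\hat x$ with $F(\hat x)\ge F(p)$ using $n+k$ evaluations of $F$. Each evaluation is at a point $x$ with $x_j\in\{0,1,p_j\}$ for all $j$.*

**Proof.** Start at $p$ and visit the blocks in turn. The part of the current point in $J_u$ is a convex combination of the zero vector and the $|J_u|$ unit vectors. Replacing it by the best of these does not decrease $F$. □

We also use the inequalities

$$\lambda^r\ \le\ 1+(\lambda-1)r\ \le\ \mathrm e^{(\lambda-1)r}\qquad(\lambda\ge1,\ 0\le r\le1).\tag{1}$$

The first holds because $\lambda^r$ is convex in $r$, and the second is $1+y\le\mathrm e^y$.

## 3. Results

The rounding lemma charges each column a penalty. The penalty is small at the fractional starting point, and it is at least $1$ whenever entries no larger than the column's own have filled one of its rows.

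**Lemma 3.1.** *Let $M\in[0,1]^{m\times n}$ have column sums at most $s$. Let $c_1,\ldots,c_m>0$, $\theta\in(0,1)$ and $D\ge\mathrm e$ be rational numbers with*

$$(\theta\,\mathrm e^{1-\theta})^{c_f}\le1/D\qquad\text{for all }f\in[m].\tag{2}$$

*Given $p\in Q$ with $Mp\le\theta c$, we can efficiently find a selection $z$ such that*

$$w^{\mathrm T}z\ge(1-s/D)\,w^{\mathrm T}p\qquad\text{and}\qquad(Mz)_f<c_f+1\ \text{ for all }f\in[m].$$

**Proof.** Consider a nonzero entry $a=M_{f,j}$. For $x\in Q$ and each block $J_u$ not containing $j$, let

$$r_u(x)=\frac1a\sum_{i\in J_u:\ M_{f,i}\le a}M_{f,i}\,x_i\ \in[0,1].$$

With $u$ ranging over these blocks, put

$$R_{f,j}(x)=a\sum_u r_u(x),\qquad G_{f,j}(x)=\prod_u\big(1+(\theta^{-1}-1)\,r_u(x)\big).$$

Thus $R_{f,j}$ is the load placed on row $f$ by the entries of size at most $a$ outside the block of $j$.

We apply (1) with $\lambda=\theta^{-1}$. Since $R_{f,j}(p)\le\theta c_f$, we have $G_{f,j}(p)\le\mathrm e^{(1-\theta)c_f/a}$. If $R_{f,j}(x)\ge c_f$, then $G_{f,j}(x)\ge\theta^{-c_f/a}$. Hence, using (2), $D\ge\mathrm e$ and $a\le1$,

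$$R_{f,j}(x)\ge c_f\quad\Longrightarrow\quad\frac{G_{f,j}(x)}{G_{f,j}(p)}\ \ge\ D^{1/a}\ \ge\ D\,\mathrm e^{1/a-1}\ \ge\ \frac Da.\tag{3}$$

Now define the penalties and the penalized objective by

$$\pi_j(x)=\sum_{f:\ M_{f,j}>0}\frac{M_{f,j}}D\cdot\frac{G_{f,j}(x)}{G_{f,j}(p)},\qquad F(x)=\sum_j w_jx_j\big(1-\pi_j(x)\big).$$

We have $\pi_j(p)\le s/D$, so $F(p)\ge(1-s/D)\,w^{\mathrm T}p$. Each product $x_jG_{f,j}(x)$ has one affine factor per block, so $F$ is block-affine. Lemma 2.1 therefore gives a selection $\hat x$ with $F(\hat x)\ge F(p)$. This takes polynomial time, because each evaluation of $F$ is a sum of polynomially many products of $O(k)$ rationals of polynomial size.

Obtain $z$ from $\hat x$ by dropping every column $j$ with $\pi_j(\hat x)\ge1$. A dropped column contributes at most $0$ to $F(\hat x)$, and a kept column contributes at most $w_j$. So $w^{\mathrm T}z\ge F(\hat x)$, which gives the claimed value.

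Finally, suppose that $(Mz)_f\ge c_f+1$. Let $j$ be a kept column with the largest entry in row $f$. The other kept columns lie outside the block of $j$, and their entries in row $f$ are at most $M_{f,j}$ and sum to at least $c_f$. Hence $R_{f,j}(\hat x)\ge c_f$. By (3), $\pi_j(\hat x)\ge1$, so $j$ was dropped, a contradiction. □

**Theorem 3.1.** *Consider an LCRP instance with entries in $[0,1]$, column sums at most $t$, where $t\ge1$, and least capacity $B\ge1$.*

(i) *We can efficiently find a feasible selection of value at least $y^*/(192\,t^{1/\lfloor B\rfloor})$.*

(ii) *If $0<\varepsilon\le1/2$ and $B\ge(120/\varepsilon^2)\ln(t/\varepsilon)$, we can efficiently find a feasible selection of value at least $(1-\varepsilon)y^*$.*

**Proof.** (i) Let $\tau=t^{1/\lfloor B\rfloor}$, and fix a rational $\theta$ between $1/(12\tau)$ and $1/(11\tau)$. Set

$$M_{f,j}=\min\{1,2A_{f,j}\},\qquad c_f=\lfloor b_f\rfloor,\qquad s=2t,\qquad D=4t,\qquad p=\theta x^*/4.$$

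Then $Mp\le\theta b/2\le\theta c$, since every $b_f\ge1$. Condition (2) holds because $\theta\,\mathrm e^{1-\theta}\le1/(4\tau)$ and $c_f\ge\lfloor B\rfloor\ge1$. Lemma 3.1 gives a selection $z$ of value at least $\theta y^*/8$ with $(Mz)_f<\lfloor b_f\rfloor+1$ for all $f$.

Write $z=z'+z''$, where $z'$ consists of the chosen columns of demand at most $1/2$. Both parts are feasible:

- On the columns of $z'$ we have $M=2A$. So $2(Az')_f<\lfloor b_f\rfloor+1\le2b_f$.
- On the columns of $z''$ every entry of $M$ is $0$ or $1$. So $(Mz'')_f$ is an integer below $\lfloor b_f\rfloor+1$, and $(Az'')_f\le(Mz'')_f\le b_f$.

The better part has value at least $\theta y^*/16\ge y^*/(192\tau)$.

(ii) Fix a rational $\eta$ between $\varepsilon/4$ and $\varepsilon/3$. Set

$$M=A,\qquad c_f=b_f-1,\qquad s=t,\qquad D=t/\eta,\qquad\theta=1-\eta,\qquad p=\theta^2x^*.$$

Here $D\ge6$ and $\theta\ge5/6$. The hypothesis implies $B\ge1/\eta$, so $c\ge\theta b$ and $Mp\le\theta^2b\le\theta c$. For (2), note that $\ln(\theta\,\mathrm e^{1-\theta})=\ln(1-\eta)+\eta\le-\eta^2/2$. Since $t/\varepsilon\ge2$,

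$$\frac{c_f\,\eta^2}2\ \ge\ \frac{5B}6\cdot\frac{\varepsilon^2}{32}\ \ge\ 3\ln(t/\varepsilon)\ \ge\ \ln(4t/\varepsilon)\ \ge\ \ln D.$$

Lemma 3.1 now gives a selection $z$ with $Az\le b$ and value at least $(1-\eta)^3y^*\ge(1-\varepsilon)y^*$. □

Theorem 3.1 implies both parts of [2, Theorem 3.1], with $K_2=1/192$ and $K_3=120$. The column restriction was used only to split $z$ in part (i); part (ii) does not need it. By the reduction of Section 2.1, part (i) also yields an efficiently computable feasible solution of value at least $y^*/(193\,t^{1/\lfloor B\rfloor})$ for every CPIP satisfying (a)–(c), whatever its upper bounds $d_j$.
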